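# A short consistency proof for anisotropic local constant smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothers that preserve jumps are needed wherever boundaries must be read from noisy images. Thompson and Braun (2020) proposed one such smoother, the anisotropic local constant estimator, and stated that it is weakly consistent. We give a short proof that counts design points and uses no Taylor series or integral approximation. It applies in every dimension $q$, allows kernels of unbounded support, and holds at jump points. The original statement is false as printed. The kernels need a positivity condition, the range bandwidth needs a stronger condition when $q\ge2$, and a tail condition is needed in one case when $q\ge3$. We prove the corrected statement, show that none of these corrections can be omitted, and recover the rate $O(n^{-1/(q+2)})$.

## 1 Introduction

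A regression function has a change-point where its value or slope changes suddenly (Müller, 1992). In an image, the change-points are the edges. An ordinary kernel smoother blurs an edge because it averages observations from both sides. One remedy is to locate the edges before smoothing (Qiu, 2005).

Image processing offers a second remedy. The filters of Yaroslavsky (1985) and Tomasi and Manduchi (1998) multiply the spatial weight by a range kernel, which discounts pixels of dissimilar intensity. Their theory is often developed through an oracle, whose weights are allowed to depend on the true image (Arias-Castro, Salmon and Willett, 2012).

Two earlier oracle results are closest to ours. Salmon, Willett and Arias-Castro (2012, Theorem 1) obtain the minimax rate for piecewise smooth images, using an indicator range kernel of fixed width. Jin, Grama and Liu (2012, Theorem 1) use a square window and a Gaussian range kernel. Their range bandwidth exceeds the oscillation of the image on the window, so all weights in the window are comparable.

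Thompson and Braun (2020), abbreviated TB below, allow general kernels and let the range bandwidth shrink faster than the spatial bandwidths. The weights are then far from comparable, and the two results above do not apply. The proof in TB replaces sums by integrals and expands the regression function inside the range kernel. That replacement can fail when the range bandwidth is smaller than the grid spacing, and the theorem can fail with it.

In this paper, we work with the sums directly. We start from the exact bias-variance decomposition, as Jin, Grama and Liu do. A small cube of design points controls the variance, and the smallest range weight on a second cube controls the bias. The latter step is a variant of the idea behind Chebyshev's sum inequality (Hardy, Littlewood and Pólya, 1952): reweighting by a decreasing function cannot increase a mean. Our proofs rely on no outside results.

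## 2 Anisotropic smoothing for kernel regression

Let $X_1,\dots,X_n$ be the points of the grid $\prod_{j=1}^q\{1/n_j,2/n_j,\dots,1\}$, where $n=n_1\cdots n_q$. We observe
$$Y_i=g(X_i)+\epsilon_i,$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2\in(0,\infty)$.

As in TB, a kernel is a bounded, symmetric, integrable function $k$ of second order, with integral one and with $uk(u)\to0$ as $u\to\infty$. We use a range kernel $k$ with bandwidth $b$, which TB call $h_{q+1}$. We also use a product kernel $K(z)=\prod_j\kappa(z_j)$ with bandwidths $h_1,\dots,h_q$. The kernels $k$ and $\kappa$ may be equal.

Fix a point $x$ and write
$$d_i=g(X_i)-g(x),\qquad K_i=\prod_{j=1}^q\kappa\Big(\frac{X_{ji}-x_j}{h_j}\Big),\qquad k_i=k\Big(\frac{d_i}{b}\Big).$$
Put $w_i=K_ik_i$ and $S=\sum_iw_i$. The anisotropic local constant estimator is
$$\widehat g(x)=\frac1S\sum_{i=1}^n w_iY_i,$$
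which is defined when $S\ne0$. The weights are not random, so its bias $B$ and variance $V$ are exactly
$$B=\frac1S\sum_iw_id_i,\qquad V=\frac{\sigma^2}{S^2}\sum_iw_i^2. \tag{1}$$

Theorem 1 of TB asserts that $\widehat g(x)\to g(x)$ in probability at interior points when $g$ is three times differentiable outside a null set $D$. Its bandwidth conditions are that the $h_j$ tend to zero at a common rate, $n_jh_j\to\infty$, $b=o(h_j)$ and $nb\to\infty$. We read it as a claim about $x\notin D$, since the value of $g$ at a point of $D$ can be arbitrary.

Throughout, $h=\min_jh_j$ and $\|\cdot\|$ is the maximum norm. We write $a\lesssim a'$ if $a\le Ca'$ for all large $n$, with $C$ independent of $n$ and $i$.

## 3 Weak consistency of the estimator

We use four assumptions. The first two restrict the kernels of TB, and the last two are weaker than the corresponding assumptions there.

- **A1** The kernels are nonnegative. For some $c\in(0,1]$, we have $K(z)\ge c$ when $\|z\|\le c$, and $k(u)\ge c$ when $|u|\le c$.

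- **A2** For some $A\ge1$, we have $\kappa(u)\le A/(1+u^2)$ and
$$(1+|v|)\,k(v)\le A\,(1+|u|)\,k(u)\quad\text{whenever }|v|\ge A|u|. \tag{2}$$
Given A1, inequality (2) holds for large $A$ if $k$ has bounded support, because $k(v)\neq0$ then forces $|u|\le c$. It also holds if $k$ is positive and continuous and $(1+u)k(u)$ is eventually decreasing. Thus A1 and A2 cover the uniform, Epanechnikov, Gaussian, Laplace, logistic and Student kernels. Section 3.2 removes A2 in most cases.

- **A3** The bandwidths satisfy $h\to0$, $\max_jh_j\lesssim h$, $b\le h$, and $n_jh\to\infty$ for every $j$.

- **A4** For some $L$ and all small $r>0$, the set
$$G(r)=\{t\in[0,1]^q:\ \|t-x\|\le r,\ |g(t)-g(x)|\le r\}$$
contains an axis-parallel cube of side $r/L$. This holds at every interior point where $g$ is differentiable. It also holds at an interior jump point if $|g(t)-g(x)|=O(\|t-x\|)$ on some open cone with vertex $x$. Nothing is assumed about $g$ elsewhere, not even boundedness.

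**Theorem 1.** *Assume A1–A4, and suppose that*
$$n_jb\to\infty\qquad(j=1,\dots,q). \tag{3}$$
*Then $S>0$ for large $n$, and*
$$E\big[(\widehat g(x)-g(x))^2\big]\lesssim h^2+\frac1{nb^q}\longrightarrow0. \tag{4}$$
*In particular, $\mathbb P(|\widehat g(x)-g(x)|<\epsilon)\to1$ for every $\epsilon>0$.*

For $q=1$, condition (3) is the condition $nb\to\infty$ of TB.

*Proof.* For $r\le h$, let $J(r)=\{i:X_i\in G(cr)\}$. An interval in $[0,1]$ of length $\ell\ge1/n_j$ contains at least $n_j\ell/2$ grid values of coordinate $j$. So A1 and A4 give
$$K_i\ge c\ \text{ on }J(r),\qquad |J(r)|\gtrsim nr^q\ \text{ if every }n_jr\to\infty. \tag{5}$$

*Variance.* On $J(b)$ we also have $k_i\ge c$, so $S\ge c^2|J(b)|\gtrsim nb^q$. The weights are nonnegative and bounded, and therefore
$$V\le\frac{\sigma^2\max_iw_i}{S}\lesssim\frac1{nb^q}.$$

*Bias.* An interval of length $h_j$ contains at most $2n_jh_j$ grid values of coordinate $j$ when $n$ is large. Grouping each coordinate into such intervals on either side of $x_j$ gives
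$$\sum_iK_i\le\prod_{j=1}^q\Big(4n_jh_j\sum_{\ell\ge0}\frac A{1+\ell^2}\Big)\lesssim nh^q. \tag{6}$$
Choose $p\in J(h)$ with the smallest range weight $k_p$. By (5) and (6),
$$S\ge c\,k_p|J(h)|\gtrsim k_p\sum_iK_i. \tag{7}$$
We have $|d_p|\le h$. Hence each $i$ either has $|d_i|\le Ah$, or has $|d_i|\ge A|d_p|$. In the second case, (2) gives
$$|d_i|k_i\le A(b+|d_p|)k_p\le2Ahk_p.$$
Summing over the two cases and using (7),
$$\sum_iw_i|d_i|\le AhS+2Ahk_p\sum_iK_i\lesssim hS.$$
Thus $|B|\lesssim h$.

The mean squared error is $B^2+V$, and $nb^q=\prod_j(n_jb)\to\infty$. This proves (4), and Markov's inequality gives the last assertion. ∎

The bias bound did not use (3). The same proof therefore settles every bandwidth sequence allowed by TB, including those that violate (3). Define the effective sample size by $N=S^2/\sum_iw_i^2$, with $N=0$ if $S=0$.

**Corollary 1.** *Under A1–A4, $\widehat g(x)$ is defined for large $n$ and weakly consistent for every error law in Section 2 if and only if $N\to\infty$.*

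*Proof.* Whenever $S>0$, we have $|B|\lesssim h$ and $V=\sigma^2/N$. This gives sufficiency. For independent normal errors, $\widehat g(x)-g(x)$ is normal with variance $\sigma^2/N$, which gives necessity. ∎

### 3.1 Rate of convergence

Take $b$ and $h$ of order $n^{-1/(q+2)}$, and suppose that (3) holds, as it does when $n_1=\dots=n_q$. By (4), the root mean squared error is $O(n^{-1/(q+2)})$. This is the rate announced by TB.

If $k$ vanishes outside $[-R,R]$, then $|B|\le Rb$ by (1). The same rate then holds for $b$ of order $n^{-1/(q+2)}$ and any $h\ge b$ tending to zero, so it is compatible with $b=o(h)$. For other kernels, (4) gives the rate up to the factor $h/b$, which can be made to grow arbitrarily slowly.

TB instead take $h$ of order $n^{-1/(q+2)}$ together with $b=o(h)$, and that choice does not achieve the rate. For $q=1$, $g(t)=e^t$ and the uniform kernel on $[-1,1]$, at most $2nb+1$ weights are nonzero. Hence $V\ge\sigma^2/(2nb+1)$, which is of larger order than $n^{-2/3}$.

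### 3.2 Kernels with irregular tails

The next result is not needed for any kernel listed under A2. It shows that, for signals and images, A1 is the only restriction we need to add to the kernel class of TB.

**Theorem 2.** *Assume A1, A3 and (3), and let $g$ be twice differentiable at the interior point $x$. Suppose that $q\le2$, or $\nabla g(x)\ne0$, or one of the kernels has bounded support. Then $\widehat g(x)\to g(x)$ in mean square.*

*Proof.* The variance bound above did not use A2, so only the bias remains. If either kernel has bounded support, then $w_i>0$ implies $|d_i|\lesssim h$, and we are done.

In general, $uk(u)$ and $u\kappa(u)$ are bounded. Hence $|d_i|k_i\lesssim b$, and the grouping in (6) gives $\sum_iK_i\lesssim nh^q\log^q(1/h)$. It now suffices to show that
$$S\gtrsim nh^{q-1}b, \tag{8}$$
for then $|B|\lesssim h\log^q(1/h)\to0$. Let $\delta>0$ be a sufficiently small constant.

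Suppose that $\partial_1g(x)\ne0$, relabelling coordinates if necessary. Near $x$, the function $g$ is Lipschitz, and $\partial_1g$ has constant sign and is bounded away from zero. Consider the $\gtrsim(n/n_1)h^{q-1}$ grid lines parallel to the first axis and within $\delta h$ of $x$. By the intermediate value theorem, each contains a point $t$ with $\|t-x\|\le ch/2$ and $g(t)=g(x)$. The $\gtrsim n_1b$ design points on that line within $\delta b$ of $t$ have $w_i\ge c^2$. This proves (8).

If $\nabla g(x)=0$, then $|g(t)-g(x)|=O(\|t-x\|^2)$. All design points within $\delta\min(h,\sqrt b)$ of $x$ therefore have $w_i\ge c^2$. For $q\le2$ we have $\min(h,\sqrt b)^q\ge h^{q-1}b$, and (8) follows. ∎

## 4 Examples

The following examples show that the corrections to TB cannot be omitted. They play no part in the proofs above.

### 4.1 The range bandwidth

*The condition $nb\to\infty$ is insufficient in every dimension $q\ge2$.* Let $k=\kappa$ be uniform or Gaussian. Take $n_j=m$ even, $h_j=m^{-1/2}$ and $x=(\frac12,\dots,\frac12)$, and set
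$$
\begin{aligned}
q=2:&\quad g(t)=\exp(t_1+\sqrt2\,t_2),&& b=m^{-7/4},\\
q\ge3:&\quad g(t)=\textstyle\sum_j(t_j-\frac12)^2,&& b=m^{-5/2}.
\end{aligned}
$$
Every hypothesis of TB holds. We claim that at each design point other than $x$, some kernel argument is at least $m^{1/8}/3$ in absolute value.

For $q\ge3$, this follows from $d_i/b\ge m^{1/2}$. For $q=2$, write $X_i=x+(r,s)/m$ with integers $(r,s)\ne(0,0)$. If $\max(|r|,|s|)>m^{5/8}$, a spatial argument exceeds $m^{1/8}$. Otherwise, the classical bound $|r^2-2s^2|\ge1$ gives
$$\frac{|d_i|}{b}\ge m^{3/4}\,|r+\sqrt2s|\ge\frac{m^{3/4}}{|r-\sqrt2s|}\ge\frac{m^{1/8}}3.$$

The weights at points other than $x$ therefore sum to $o(1)$, while $x$ itself has weight $k(0)^{q+1}$. Thus $N\to1$. With independent normal errors, $\widehat g(x)-g(x)$ converges in distribution to a normal variable with variance $\sigma^2$, so the estimator is inconsistent.

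*For a range kernel of bounded support, (3) is necessary for consistency at all smooth $g$ and all interior $x$.* Let $k$ vanish outside $[-R,R]$, and suppose that $n_1b\le M$ along a subsequence. The numbers $x_1\in(0,1)$ at distance at least $1/(4n_1)$ from every multiple of $1/n_1$ form a set of measure $1/2$. Some $x_1$ therefore lies in this set for infinitely many terms of the subsequence. For those terms and $g(t)=\exp(5RMt_1)$, every $|d_i|$ exceeds $Rb$. Hence $S=0$, and the estimator is undefined.

### 4.2 The kernels

*Positivity near the origin cannot be omitted.* Let $q=1$. If $\kappa$ is uniform, $k(0)=0$ and $g$ is constant near $x$, then $S=0$ for large $n$. The same happens if $\kappa$ vanishes near zero, $k$ is uniform, $g(t)=e^t$ and $b=o(h)$.

*Nonnegativity cannot be omitted.* Let $k(u)$ equal $\frac18$, $-\frac38$ and $\frac18$ for $|u|$ in $[0,1]$, $(1,4]$ and $(4,16]$ respectively, and zero elsewhere. This is a kernel in the sense of Section 2. Take $q=1$, $\kappa$ uniform, $x=\frac12$, $g(t)=(t-\frac12)^2$ and $n$ odd. Set $s=\lceil n^{3/4}\rceil$, $b=(s/n)^2$ and $h=4s/n$. The three ranges of $|u|$ contain $2s$, $2s$ and $4s$ design points, so $S=0$.

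*A tail condition is needed in the case that Theorem 2 leaves out.* Let $q=3$ and let $\kappa$ be Gaussian. Let $k$ be uniform, except that $k(\pm\ell\sqrt2)=\ell^{-5/4}$ for integers $\ell\ge1$. This is a kernel satisfying A1. Take $n_j=m$, $x=(\frac12,\frac12,\frac12)$, $b=1/\lfloor\sqrt m\rfloor$ and $h_j=(\log(1/b))^{-1/4}$, so that A3 and (3) hold. Choose a smooth $g$ that equals $\sum_j(t_j-\frac12)^2$ for $t_1\le\frac34$, is at least $\frac1{16}$ for $t_1\ge\frac34$, and equals $\sqrt2$ for $t_1\ge\frac78$.

Where $t_1\le\frac34$, the argument $d_i/b$ is rational, so only points within $\sqrt b$ of $x$ receive weight. Their total weight is $\lesssim nb^{3/2}$. The points with $t_1\ge\frac78$ have total weight $\gtrsim nb^{5/4}e^{-1/h^2}$, which is of larger order. Hence $\liminf B\ge\frac1{16}$ while $V\to0$, and the estimator is inconsistent.

## 5 Discussion and conclusions

The proof of Theorem 1 uses two cubes of design points. The one at scale $b$ supplies enough weight to average out the noise. The one at scale $h$ supplies a weight against which all distant function values can be compared. Neither step involves the size of a jump or its distance from $x$, which is why change-points need no separate treatment.

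We have not proved the statement of TB as printed, because it is false. For $q=1$, it holds once A1 is added. For $q=2$, it holds with A1 and with (3) in place of $nb\to\infty$. In higher dimensions, we add A2 only at critical points and only when both kernels have unbounded support. For kernels satisfying A1 and A2, Corollary 1 identifies exactly when the original conclusion is true.

Like Theorem 1 of TB, our results concern weights computed from the true regression function. We make no claim about their second theorem, in which a pilot estimate replaces $g$. The weights then depend on the errors, and the identities in (1) no longer apply.
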